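# A Square-Root Law for Inverse Reinforcement Learning from Optimal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse bandit problem, an observer estimates rewards from the actions of a demonstrator who is still learning. We ask what can be recovered when the observer does not know the demonstrator's algorithm, only that it attains the instance-optimal regret constant. With independent arms, every gap can be recovered. With linearly linked arms, we prove an exact square-root law. Let $m=d-1$ be the number of unknown coordinates of the parameter once the optimal reward is given, and let $k\approx\sqrt{2m}$ be the largest integer with $k(k+1)/2\le m$. On every finite action set, one estimator recovers $k$ dimensions of the parameter, up to a finite list, from a single run of any optimal demonstrator. For every $d$, there is an action set on which an optimal demonstrator hides the other $m-k$ dimensions, even from an observer who knows its algorithm. The same law holds, up to an additive 3, for rewards modulo potential shaping in tabular Markov decision processes. On almost every bandit action set the ambiguity is finite, but it can have $2^{d-1}$ elements on an open set of instances.

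## 1 Introduction

**Inverse Reinforcement Learning** (IRL) infers a reward function from behavior. Its basic obstacle is Reward Identifiability: many rewards share one optimal policy [Ng and Russell, 2000]. One remedy is to assume an entropy-regularized expert, whose policy determines the reward up to potential shaping [Cao et al., 2021]. Another, raised by Russell [1998], is to watch the agent while it learns.

Guo et al. [2022] carried out the second program for Multi-Armed Bandits, with estimators for Successive Arm Elimination and the Upper Confidence Bound algorithm. Guha et al. [preprint, 2024] moved to Linear Stochastic Bandits, where a parameter $\theta\in\mathbb R^d$ links the arms. Under geometric conditions on the action set, they recover all of $\theta$ from one run of Phased Elimination, using $d$ linearly independent arms whose gaps lie near the elimination threshold. Each of these estimators inverts a known algorithm.

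An observer rarely knows the algorithm. Petriconi et al. [2026] relax this requirement to a family of randomized multi-armed learners and estimate their internal beliefs. At the other extreme, Abdel Sadek et al. [2026] show that sublinear regret alone reveals only the preferred actions. Guo et al. [2022, Section 3.2] ask whether instance-optimal regret could replace knowledge of the algorithm, and observe that optimality up to constant factors does not make a count-based estimator consistent.

We study the direct analogue of the classical IRL assumption: the demonstrator *learns* optimally, including the constant in its regret. For independent Gaussian arms this suffices, since an arm with gap $\Delta$ is pulled about $2\log T/\Delta^2$ times [Lai and Robbins, 1985]. Linking the arms changes the answer. For small $\tau>0$, consider the arms
$$(1,0,0),\qquad(0,1,0),\qquad(0,0,1),\qquad(1-\tau,\ \tau/\sqrt2,\ -\tau/\sqrt2)$$
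with $\theta=(1,-t,-t)$. The cheapest way to rule out the last arm is to pull each middle arm $2\log T$ times. This holds for every $t\in[0,\frac1{2\tau}-1]$, so these counts say nothing about the gap $1+t$ of the arms being explored. We determine exactly how much can be lost in this way.

**Contributions** Let $m$ be the number of unknown dimensions of the reward, and let
$$k(m)=\Big\lfloor\tfrac12\big(\sqrt{8m+1}-1\big)\Big\rfloor=\sqrt{2m}+O(1).$$
After giving background in Section 2, we characterize in Section 3 the sets of rewards that an optimal or nearly optimal demonstrator can make indistinguishable. In Section 4 we give an estimator that recovers $k(m)$ dimensions from every optimal demonstrator. In Section 5 we prove that $k(m)$ is exactly the best possible guarantee for linear bandits, in every dimension, and is within 3 of the best possible for Markov decision processes (MDPs). Section 6 treats generic action sets.

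Our results are asymptotic in the horizon and assume Gaussian noise. In MDPs the transition probabilities are known. We do not claim computational efficiency.

## 2 Preliminary

Section 2.1 fixes terminology, and Section 2.2 puts bandits and MDPs in one notation. Section 2.3 defines optimal demonstrators. Section 2.4 states the inverse problem.

### 2.1 Technical Terminology

A *flat* is an affine subspace. The distance from a point to a list of flats is its distance to their union. For a vector $y$, we write $y^2$ for its coordinatewise square. For a subspace $Y$, we write $Y^2=\operatorname{span}\{y^2:y\in Y\}$.

### 2.2 Linear Stochastic Bandits and Episodic MDPs

In round $t\le T$ the demonstrator chooses $A_t$ from a finite set $\mathbb A\subset\mathbb R^d$. The action produces a random subset $Z_t$ of a finite set $\Phi$ of *moves*, which spans $\mathbb R^d$. The law of $Z_t$ is known and depends only on $A_t$. Let $q_A(\varphi)$ be the probability that $A$ produces $\varphi$. We assume that every move is produced by some action and that $A=\sum_\varphi q_A(\varphi)\varphi$. For each $\varphi\in Z_t$ the demonstrator receives $\langle\varphi,\theta\rangle$ plus independent $N(0,1)$ noise. We use two instances of this model.

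* **Linear bandit.** Here $d\ge2$, the arms are nonzero, $\Phi=\mathbb A$, and $Z_t=\{A_t\}$.
* **Episodic MDP.** The state graph is finite and acyclic, and every state is reachable from a fixed start. This covers finite horizons. The moves are basis vectors indexed by state-action pairs. A round is an episode, $Z_t$ is its trajectory, and $\mathbb A$ consists of the occupancy measures of deterministic policies. The convex hull of $\mathbb A$ is the set of nonnegative solutions of the flow equations [Altman, 1999]. We assume $|\mathbb A|\ge2$.

Let $\mu^*=\max_A\langle A,\theta\rangle$ and $\Delta_A=\mu^*-\langle A,\theta\rangle$. The regret is $R_T(\theta)=\mathbb E\sum_t\Delta_{A_t}$. Let $\Theta$ be the set of parameters with a unique optimal action $A^*$.

### 2.3 Optimal Demonstrators

Fix $\theta\in\Theta$. The moves $\Phi^*$ that $A^*$ can produce are learned at no cost. Let $U$ be their orthogonal complement, and let $\bar x$ be the projection of $x$ onto $U$. An *allocation* is a nonnegative vector $\alpha=(\alpha_A)_{A\ne A^*}$. It stands for playing each $A$ about $\alpha_A\log T$ times. On $U$, define
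$$I_A=\sum_\varphi q_A(\varphi)\bar\varphi\bar\varphi^\top,\qquad H=H(\alpha)=\sum_A\alpha_AI_A,\qquad W_B(\alpha)=\sqrt{2\bar B^\top H^{-1}\bar B}.$$

**Definition 1.** *An allocation is* feasible *for $\theta$ if $H(\alpha)\succ0$ and $W_B(\alpha)\le\Delta_B$ for all $B\neq A^*$. Its* cost *is $\sum_A\alpha_A\Delta_A$. The least feasible cost is $c(\theta)$, and a feasible allocation with this cost is* optimal.

This is the program of Graves and Lai [1997]. Its form for linear bandits is due to Lattimore and Szepesvári [2017]; see also Combes et al. [2017]. Tirinzoni et al. [2021] give the episodic version. Its value is the best possible coefficient of $\log T$ in the regret.

**Definition 2.** *A demonstrator, which may know $T$, is* $\varepsilon$-optimal *if $R_T(\theta)=o(T^p)$ for all $\theta\in\mathbb R^d$ and $p>0$, and*
$$\limsup_{T\to\infty}R_T(\theta)/\log T\le(1+\varepsilon)c(\theta)\quad\text{for all }\theta\in\Theta.$$
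*It is* optimal *if this holds with $\varepsilon=0$.*

Put $\Gamma_{AB}(\alpha)=\bar B^\top H^{-1}I_AH^{-1}\bar B$. This is the rate at which playing $A$ reduces the variance of the estimated gap of $B$.

**Lemma 1.** ***Optimality Conditions*** *The feasible allocations form a closed convex set, and an optimal allocation exists. A feasible $\alpha$ is optimal if and only if there are multipliers $\lambda_B\ge0$ such that*
$$\Delta_B=W_B(\alpha)\quad\text{whenever }\lambda_B>0,\tag{P}$$
$$\Delta_A\ge\sum_B\lambda_B\Gamma_{AB}(\alpha)\quad\text{for all }A\ne A^*,\text{ with equality whenever }\alpha_A>0.\tag{D}$$

### 2.4 Inverse Reinforcement Learning from an Optimal Demonstrator

The observer sees the *demonstration* $(A_t,Z_t)_{t\le T}$ and no rewards. Its target is the gap vector $\Delta=(\Delta_A)_{A\neq A^*}$. For bandits we keep the normalization of Guo et al. and Guha et al.

**Assumption 1.** *In a linear bandit, the observer knows $\mu^*$.*

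Once $A^*$ is identified, $\Delta$ lies in a known flat $\mathcal D$ with direction space $\{(\langle\bar A,u\rangle)_A:u\in U\}$. We set $m=\dim\mathcal D$ and $k=k(m)$.

* In a linear bandit, $m=d-1$, and $\Delta$ determines $\theta$ through an affine bijection.
* In an MDP, $\Delta_A=\langle\bar A,g\rangle$, where $g=V^*-Q^*$ vanishes on $\Phi^*$. Thus $\mathcal D$ is a linear space. The gap vector is equivalent to the reward modulo potential shaping [Ng et al., 1999], and $m$ is the number of state-action pairs minus the number of nonterminal states.

**Definition 3.** *A demonstrator* hides *a set $\Theta_0\subset\Theta$ if, for all $\theta,\theta'\in\Theta_0$, the total variation distance between the laws of the demonstration under $\theta$ and $\theta'$ tends to zero as $T\to\infty$.*

## 3 Properties of Optimal Demonstrators

Regret constrains expected counts, whereas the observer has one run. The change of measure of Lai and Robbins [1985] also constrains that run. Let $n_A$ be the number of plays of $A$, and put $\hat\alpha_A=n_A/\log T$ for $A\ne A^*$.

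**Lemma 2.** ***Counts Are Feasible*** *For an $\varepsilon$-optimal demonstrator and $\theta\in\Theta$, the laws of $\hat\alpha$ are tight. Every subsequential limit is supported on feasible allocations and has expected cost at most $(1+\varepsilon)c(\theta)$.*

Nothing beyond the optimal action and an allocation has to be revealed. Algorithm 1 follows the three-stage design of Lattimore and Szepesvári [2017]. We add a small jitter, which masks the error of its first estimate, and an optional target allocation. Within each step, actions are played in a fixed order, and the run stops at round $T$.

**Algorithm 1** Jittered Allocation

**Data:** $T$, $\varepsilon\ge0$, and optionally a target $(A^\circ,\alpha^\circ)$
**Result:** $A_1,\dots,A_T$

1. Set $\ell=\log T$, $\delta=1/\log\ell$ and $\zeta=\ell^{-1/16}$. Play every action $\lceil\sqrt\ell\rceil$ times. Compute the least-squares estimate $\tilde\theta$, its optimal action $\tilde A$, and its least-norm optimal allocation $\tilde\alpha$.
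2. If $\tilde A=A^\circ$, and $(1+\zeta)\alpha^\circ$ is feasible for $\tilde\theta$ with cost at most $(1+\varepsilon)(1+2\zeta)c(\tilde\theta)$, set $\tilde\alpha\leftarrow\alpha^\circ$.
3. Draw independent $\xi_A$ uniformly from $[1,2]$. Play each $A\neq\tilde A$ exactly $\lceil(\tilde\alpha_A+\delta\xi_A)\ell\rceil$ times, and play $\tilde A$ exactly $\lceil\ell^2\rceil$ times. From the moves in this step alone, compute the Gram matrix $V$ and the least-squares estimate $\check\theta$.
4. If $\langle\tilde A-A,\check\theta\rangle\ge\sqrt{2\ell}\,\|\tilde A-A\|_{V^{-1}}$ for all $A$, commit to $\tilde A$.
5. Otherwise, play every action $\lceil\ell^2\rceil$ more times and commit to the best sample mean among these plays. Jump directly to this step if a Gram matrix is singular, $\tilde\theta\notin\Theta$, or $\|\tilde\alpha\|_\infty>\ell$.

**Theorem 1.** ***What Can Be Hidden***

*(a) A nonempty set $\Theta_0\subset\Theta$ is hidden by some $\varepsilon$-optimal demonstrator if and only if its members share their optimal action and a single allocation is feasible, with cost at most $(1+\varepsilon)c(\theta)$, for every $\theta\in\Theta_0$.*

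*(b) Algorithm 1 without a target is optimal. It hides every set of parameters that have the same optimal action and the same unique optimal allocation.*

Reward Identifiability therefore reduces to asking which rewards make a given allocation optimal.

## 4 The Inverse Estimator

As in inverse optimization [Ahuja and Orlin, 2001], we read the optimality conditions as equations for the unknown gaps. Let $J=\{B:\lambda_B>0\}$ and let $r$ be the rank of $\{\bar B:B\in J\}$. There are two sources of information.

1. By (P), the gaps in $J$ equal their confidence widths. This fixes $r$ dimensions.
2. By (D), the gap of an explored action equals the value of the information it supplies. That value depends on $\lambda$ only through $\sum_B\lambda_B\bar B\bar B^\top$, which leaves at most $r(r+1)/2$ dimensions free.

The first source is strong when $r$ is large, and the second when $r$ is small. They balance at $r\approx\sqrt{2m}$. A similar count of symmetric matrices underlies the rank bounds of Barvinok [1995] and Pataki [1998] for semidefinite programs. Since the observer does not know $J$, it tries every set.

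For a linear bandit, define $\Pi_\alpha(y)=\arg\min_{D\in\mathcal D}\sum_A\alpha_A(D_A-y_A)^2$. The minimizer is unique when $H(\alpha)\succ0$. For an MDP, $H(\alpha)=\operatorname{diag}(w)$ with $w=\sum_A\alpha_A\bar A$, so $\Gamma_{AB}=\langle\bar A,\bar B^2/w^2\rangle$. The vector $\Gamma_{\cdot B}$ then already lies in $\mathcal D$, and we let $\Pi_\alpha$ be the identity.

**Definition 4.** ***The Inverse Estimator*** *For $H(\alpha)\succ0$, the list $\mathcal L(\alpha)$ consists of the following flats.*

* *For each set $J$ of $k$ actions with linearly independent projections, the flat $\{D\in\mathcal D:D_B=W_B(\alpha)\text{ for }B\in J\}$.*
* *For each set $J$ whose projections have rank less than $k$, the flat $\{\Pi_\alpha(\sum_{B\in J}\lambda_B\Gamma_{\cdot B}(\alpha)):\lambda\in\mathbb R^J\}$.*

*The estimator takes the most played action as $A^*$ and returns $\mathcal L(\hat\alpha)$. If $H(\hat\alpha)$ is singular, it returns the empty list.*

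**Theorem 2.** ***Every Optimal Demonstrator Reveals $k(m)$ Dimensions*** *In every linear bandit and every episodic MDP, the list has at most $2^{|\mathbb A|}$ flats, each of dimension at most $m-k(m)$. If $\alpha$ is optimal for $\theta$, one flat of $\mathcal L(\alpha)$ contains $\Delta$. For every optimal demonstrator and every $\theta\in\Theta$,*
$$\operatorname{dist}(\Delta,\mathcal L(\hat\alpha))\to0\quad\text{in probability.}$$
*More generally, for each $\theta\in\Theta$ and $\rho>0$ there is a constant $C$ such that every $\varepsilon$-optimal demonstrator satisfies $\limsup_T\mathbb P(\operatorname{dist}(\Delta,\mathcal L(\hat\alpha))\ge\rho)\le C\varepsilon$.*

## 5 Information-Theoretic Lower Bound

We now show that the two sources of information together can yield no more than $k(m)$ dimensions. The instance has two kinds of suboptimal arm. *Rivals* are close to $A^*$ and hard to rule out, and their projections lie in a small subspace $Y$. *Probes* are the arms that are efficient to explore, and their projections form a basis of $\mathbb R^m$.

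Suppose that the probes are pulled equally often. Moving $\theta$ along $Y^\perp$ preserves (P). Moving it along $Y^2$ preserves the equalities in (D), because the multipliers absorb the change. We thus need a small subspace with $Y^\perp\subseteq Y^2$. Counting dimensions forces $\dim Y\ge k(m)$, and an explicit identity among cubes attains this value.

**Lemma 3.** ***A Subspace Whose Squares Span Its Complement*** *For every $m\ge1$ there is a subspace $Y\subseteq\mathbb R^m$ of dimension $k(m)$ with $Y^\perp\subseteq Y^2$, on which no coordinate vanishes identically.*

**Theorem 3.** ***The Law Is Exact for Linear Bandits*** *Let $d\ge3$, $m=d-1$, $k=k(m)$ and $R>0$.*

*(a) There are an action set with at most $2d-1$ arms and a subspace $N\subset\mathbb R^m$ of dimension $m-k$ such that an optimal demonstrator hides*
$$\mathcal B=\{(1,u):u\in N,\ \|u\|_2\le R\}.$$
*On $\mathcal B$, $\mu^*=1$. Even with knowledge of this demonstrator, no estimator that returns a bounded number of flats of dimension less than $m-k$ is consistent throughout $\mathcal B$. Every point estimator satisfies*
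$$\liminf_{T\to\infty}\ \sup_{\theta\in\mathcal B}\ \mathbb E_\theta\frac{\|\hat\theta-\theta\|_2}{\|\theta\|_2}\ge\frac R{\sqrt{1+R^2}}.$$

*(b) For every $\varepsilon>0$, an $\varepsilon$-optimal demonstrator hides $\mathcal B$ after any sufficiently small perturbation of the suboptimal arms.*

*(c) There are an action set, a nonempty open set $O\subset\mathbb R^d$, and at most $k+1$ linear functionals with the following property. Algorithm 1 without a target hides every pair in $O$ that agrees on $\mu^*$ and on these functionals. If $m=k(k+1)/2$, then $k$ functionals suffice.*

For example, when $d=5051$, every optimal demonstrator reveals 100 of the 5050 unknown dimensions, and on some action set one hides the other 4950. For large $R$, the relative error in (a) approaches that of the guess $\hat\theta=0$. Part (c) shows that the loss requires neither an exceptional parameter nor a demonstrator tailored to it.

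In a tabular MDP, every state-action pair has its own reward parameter. Random transitions nevertheless link the policies strongly enough to give the same law.

**Theorem 4.** ***The Law for MDPs*** *Whenever $m>k(m)+3$, there is an episodic MDP with $\dim\mathcal D=m$ in which an optimal demonstrator hides a set of rewards whose gap vectors contain a ball of dimension $m-k(m)-3$.*

## 6 Generic Action Sets

The rivals in Theorem 3 are not in general position. On generic action sets, an exactly optimal demonstrator leaves only a finite ambiguity. The list, however, cannot be replaced by a single answer.

**Theorem 5.** ***Finite but Exponential Ambiguity*** *Consider linear bandits with $d\ge2$.*

*(a) Fix $K\ge d$. There is an estimator returning at most $\sum_{j=1}^{d-1}\binom{K-1}j$ points with the following property. For each $\theta\neq0$, Lebesgue-almost every set of $K$ arms, and every optimal demonstrator, the distance from $\theta$ to these points tends to zero in probability.*

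*(b) For a nonempty open set of pairs $(\mathbb A,\theta)$ with $|\mathbb A|=3d-2$, an optimal demonstrator hides a set of $2^{d-1}$ parameters that contains $\theta$ and has a common $\mu^*$.*

## References

K. Abdel Sadek, M. Bedaywi, R. Gould, and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

R. K. Ahuja and J. B. Orlin. Inverse optimization. *Operations Research*, 49(5), 2001.

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13, 1995.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

H. Cao, S. N. Cohen, and L. Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NeurIPS*, 2017.

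T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. Inverse reinforcement learning for Phased Elimination of linear stochastic bandits. Preprint.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. In *UAI*, PMLR 244:1491–1512, 2024.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. In *AISTATS*, 2022. arXiv:2106.14866.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

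A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *ICML*, 2000.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2), 1998.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

S. Russell. Learning agents for uncertain environments. In *COLT*, 1998.

A. Tirinzoni, M. Pirotta, and A. Lazaric. A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013, 2021.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## A Notation Help

| Symbol | Meaning |
|---|---|
| $\Phi,\ \Phi^*$ | all moves; moves of the optimal action |
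| $U,\ \bar x$ | orthogonal complement of $\Phi^*$; projection onto it |
| $\Delta,\ \mathcal D,\ m$ | gap vector; flat containing it; dimension of that flat |
| $k$ | largest integer with $k(k+1)/2\le m$ |
| $\alpha,\ \hat\alpha$ | allocation; observed counts divided by $\ell=\log T$ |
| $H,\ W_B$ | information matrix; confidence width of $B$ |
| $\Gamma_{AB},\ \lambda_B$ | variance reduction for $B$ from $A$; multiplier of $B$ |
| $c(\theta)$ | optimal regret constant |

## B Technical Lemmas

### B.1 Proof of Lemma 1

*Proof.* Feasibility is equivalent to
$$H(\alpha)\succeq2\bar B\bar B^\top/\Delta_B^2\quad\text{for all }B\ne A^*,\tag{1}$$
because (1) forces $H\succ0$. Indeed, in a bandit the vectors $\bar B$ span $U$. In an MDP, $H$ is diagonal and each coordinate of $U$ is nonzero in some $\bar B$. So the feasible set is closed and convex, and it excludes $0$. Large multiples of the all-ones vector are strictly feasible. The gaps are positive, so the cost has compact sublevel sets and attains a minimum $c(\theta)>0$.

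The function $f_B=W_B^2/2$ is convex and differentiable where $H\succ0$, with $\partial f_B/\partial\alpha_A=-\Gamma_{AB}$. Thus (P) and (D) are the Karush–Kuhn–Tucker conditions, which are necessary by strict feasibility.

Conversely, suppose they hold, and let $s_A\ge0$ be the slack in (D). For any feasible $\alpha'$, convexity and $s_A\alpha_A=0$ give
$$\sum_A(\alpha'_A-\alpha_A)\Delta_A\ \ge\ \sum_As_A\alpha'_A+\sum_B\lambda_B\big(f_B(\alpha)-f_B(\alpha')\big).\tag{2}$$
By (P), every term on the right is nonnegative. ∎

### B.2 Stability of the Program

**Lemma 4.** *Suppose $\theta,\theta'\in\Theta$ share $A^*$ and their gaps agree within a factor $\kappa\ge1$. If $\alpha$ is feasible for $\theta$, then $\kappa^2\alpha$ is feasible for $\theta'$. Moreover, $c(\theta')\le\kappa^3c(\theta)$.*

*Proof.* We have $W_B(\kappa^2\alpha)=W_B(\alpha)/\kappa$, and the cost of a fixed allocation changes by a factor of at most $\kappa$. ∎

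## C Optimal Demonstrator Properties

### C.1 Proof of Lemma 2

*Proof.* The expected cost of $\hat\alpha$ is $R_T(\theta)/\ell$. This gives tightness, and Fatou's lemma bounds the expected cost of any limit.

Fix $B$ and $u\in U$ with $\langle\bar B,u\rangle>\Delta_B$. Then $A^*$ is strictly suboptimal under $\theta+u$. Writing $\eta_{t,\varphi}$ for the noise, the log-likelihood ratio of the full history under $\theta$ against $\theta+u$ is
$$\Lambda=\sum_t\sum_{\varphi\in Z_t}\Big(\tfrac12\langle\varphi,u\rangle^2-\eta_{t,\varphi}\langle\varphi,u\rangle\Big).$$
Given the past and $A_t$, the term for round $t$ has mean $\frac12u^\top I_{A_t}u$ and bounded variance. It vanishes when $A_t=A^*$. The expected number of other rounds is $O(\ell)$, so $\Lambda/\ell-\frac12u^\top H(\hat\alpha)u\to0$ in $L^2(\mathbb P_\theta)$.

Let $E=\{n_{A^*}\ge T/2\}$. The regret bounds and Markov's inequality give $\mathbb P_\theta(E)\to1$ and $\mathbb P_{\theta+u}(E)\le T^{-1+o(1)}$. For every $\rho>0$,
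$$\mathbb P_\theta\big(E,\ \Lambda\le(1-\rho)\ell\big)\le T^{1-\rho}\,\mathbb P_{\theta+u}(E)\to0.$$
Hence any limit law satisfies $u^\top H(\alpha)u\ge2$ almost surely. Apply this to a countable dense set of admissible $u$, for each $B$. Continuity and homogeneity then give (1). ∎

### C.2 Regret of Algorithm 1

**Lemma 5.** *Algorithm 1 is $\varepsilon$-optimal, and it is optimal when it has no target. For $\theta\in\Theta$, with probability tending to one, $\|\tilde\theta-\theta\|\le\ell^{-1/8}$ and Step 4 commits to $A^*$.*

*Proof.* First take any $\theta\in\mathbb R^d$. There are $O(\ell^2)$ rounds before commitment. Conditionally on Step 1, on $\xi$, and on the moves of Step 3, we have $\check\theta\sim N(\theta,V^{-1})$. A suboptimal $\tilde A$ passes Step 4 only if one specified standard Gaussian exceeds $\sqrt{2\ell}$. This has probability at most $1/T$. Step 5 commits to a suboptimal action with probability $e^{-\Omega(\ell^2)}$. So the regret after commitment is $O(1)$, and $R_T(\theta)=O(\ell^2)$.

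Now fix $\theta\in\Theta$ and let $T$ be large. We may discard events of probability $o(\ell^{-2})$, which we call negligible. Constants may depend on the instance.

*Steps 1 and 2.* By Hoeffding's inequality and a Gaussian tail bound, outside a negligible event every move appears $\Omega(\sqrt\ell)$ times in Step 1 and $\|\tilde\theta-\theta\|\le\ell^{-1/8}$. Then $\tilde A=A^*$, and Lemma 4 applies with $\kappa=1+O(\zeta^2)$. Whether or not Step 2 changes $\tilde\alpha$, the allocation
$$\alpha'=(1+2\zeta)\tilde\alpha$$
is feasible for $\theta$. Its cost is at most $(1+\varepsilon)c(\theta)+O(\zeta)$, and at most $c(\theta)+O(\zeta)$ when there is no target. In particular $\alpha'$ is bounded, and Steps 1–3 incur the claimed regret. It remains to show that the test fails with negligible probability.

*Step 3.* For $\varphi\notin\Phi^*$, put $w_\varphi=\sum_A\alpha'_Aq_A(\varphi)$. The number $N_\varphi$ of occurrences of $\varphi$ in Step 3 is a sum of $O(\ell)$ conditionally independent indicators. Since $\zeta=o(\delta)$, its mean is at least $(w_\varphi+\Omega(\delta))\ell$. By Hoeffding's inequality there is $c_1>0$ such that, outside a negligible event, all $N_\varphi$ are positive and
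$$N_\varphi\ge(1+c_1\delta)w_\varphi\ell\quad(\varphi\notin\Phi^*),\qquad N_\varphi\ge c_1\ell^2\quad(\varphi\in\Phi^*).$$

*Step 4.* Fix $A\ne A^*$. By Cauchy–Schwarz,
$$\|A-A^*\|_{V^{-1}}^2\le\sum_\varphi z_\varphi^2/N_\varphi\qquad\text{whenever}\qquad A-A^*=\sum_\varphi z_\varphi\varphi.$$
For $\varphi\notin\Phi^*$, take $z_\varphi=w_\varphi\bar\varphi^\top H(\alpha')^{-1}\bar A$. These coefficients satisfy $\sum z_\varphi\bar\varphi=\bar A$ and
$$\sum_{w_\varphi>0}z_\varphi^2/w_\varphi=f_A(\alpha')\le\Delta_A^2/2.$$
They are therefore bounded. The remainder $A-A^*-\sum_{\varphi\notin\Phi^*}z_\varphi\varphi$ is a bounded vector in $\operatorname{span}\Phi^*$, so it has a bounded representation by $\Phi^*$. Consequently, for some $c_2>0$,
$$2\ell\,\|A-A^*\|^2_{V^{-1}}\le\frac{\Delta_A^2}{1+c_1\delta}+O(1/\ell)\le(1-c_2\delta)^2\Delta_A^2.$$
The test fails at $A$ only if a centered Gaussian of variance at most $\Delta_A^2/(2\ell)$ exceeds $c_2\delta\Delta_A$. This has probability at most $e^{-c_2^2\delta^2\ell}$, which is negligible. ∎

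### C.3 Proof of Theorem 1

*Proof. Necessity in (a).* The most played action equals $A^*$ with probability tending to one, so the members of a hidden set share $A^*$. Fix one member and a subsequence along which the law of $\hat\alpha$ converges to some $\nu$. By Definition 3, the limit is $\nu$ under every member. By Lemma 2 and the closedness and convexity of the feasible set, the mean of $\nu$ is feasible for each $\theta\in\Theta_0$. Its cost is at most $(1+\varepsilon)c(\theta)$.

*A coupling.* For a pair $(A^*,\alpha)$, consider the process that makes the plays of Step 1, runs Step 3 with $(\tilde A,\tilde\alpha)=(A^*,\alpha)$, and then commits to $A^*$. The law of its demonstration does not depend on $\theta$.

Suppose that, under a parameter with optimal action $A^*$, Algorithm 1 has $\|\tilde\alpha-\alpha\|/\delta\to0$ in probability. Given Step 1, the vectors $\tilde\alpha+\delta\xi$ and $\alpha+\delta\xi$ are uniform on cubes of side $\delta$. Their total variation distance is at most $\|\tilde\alpha-\alpha\|_1/\delta$. Couple these vectors, and use the same moves while the actions agree. By Lemma 5, the two demonstrations coincide with probability tending to one. It therefore suffices to verify the supposition.

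*Sufficiency in (a).* Use the common action and allocation as the target. For $\theta\in\Theta_0$, Lemma 4 with $\kappa=1+O(\zeta^2)$ shows that, with probability tending to one, $(1+\zeta)\alpha^\circ$ is feasible for $\tilde\theta$. Its cost under $\tilde\theta$ is at most $(1+\zeta)(1+\varepsilon)\kappa^4c(\tilde\theta)$. So Step 2 sets $\tilde\alpha=\alpha^\circ$.

*Part (b).* Let $\alpha$ be the unique optimal allocation for $\theta$. We use the Łojasiewicz inequality [Bochnak et al., 1998, Section 2.6]. It states that if $F,G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ implies $G=0$, then $|G|^p\le C|F|$ for some integer $p\ge1$ and some $C$.

Apply it to the feasible allocations of cost at most $2c(\theta)$, with $F$ the excess cost and $G$ the distance to $\alpha$. The allocation $\alpha'$ in the proof of Lemma 5 has excess cost $O(\zeta)$. Hence $\|\tilde\alpha-\alpha\|=O(\zeta^{1/p})=o(\delta)$ with probability tending to one. ∎

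## D Inverse Estimator Properties

### D.1 Proof of Theorem 2

*Proof. Dimensions.* Each set $J$ contributes at most one flat. A flat of the first kind imposes $k$ independent equations on $\mathcal D$. For a flat of the second kind,
$$\sum_{B\in J}\lambda_B\Gamma_{AB}=\operatorname{tr}(H^{-1}I_AH^{-1}M),\qquad M=\sum_{B\in J}\lambda_B\bar B\bar B^\top.$$
The symmetric matrix $M$ is supported on a fixed space of dimension at most $k-1$, and $\Pi_\alpha$ is affine. So the flat has dimension at most $k(k-1)/2\le m-k$.

*Containment.* Let $\alpha$ be optimal. We claim that there are multipliers satisfying (P) and
$$\Delta=\Pi_\alpha\Big(\sum_B\lambda_B\Gamma_{\cdot B}\Big).\tag{3}$$
In a bandit, take the multipliers of Lemma 1. By (D), the point $D=\Delta$ has zero residual in the least-squares problem defining $\Pi_\alpha$, which gives (3).

In an MDP, both $H$ and the cost depend on $\alpha$ only through $w=\sum_A\alpha_A\bar A$, and $w$ is strictly positive outside $\Phi^*$. For small $t>0$, the vector $w'=\sum_A(\alpha_A-t)\bar A$ is nonnegative. For small $s>0$, the vector
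$$A^*+s\sum_{A\neq A^*}(\alpha_A-t)(A-A^*)$$
is positive on $\Phi^*$, equals $sw'$ elsewhere, and solves the flow equations. It thus lies in the convex hull of $\mathbb A$. Projecting onto $U$ shows that $w'$ is a nonnegative combination of the vectors $\bar A$. Therefore $w=w'+t\sum_A\bar A$ also arises from an optimal allocation with full support. The multipliers of that allocation give equality in (D) for every $A$, which is (3).

Now consider the support of $\lambda$. If its projections have rank at least $k$, then (P) places $\Delta$ in a flat of the first kind. Otherwise (3) places it in a flat of the second kind.

*Convergence.* The estimator identifies $A^*$ with probability tending to one. Where $H(\alpha)\succ0$, the distance from $\Delta$ to a flat of the first kind is continuous in $\alpha$. The distance to a flat of the second kind is an infimum over $\lambda$ of continuous functions, so it is upper semicontinuous. Hence
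$$O_\rho=\{\alpha\ge0:H(\alpha)\succ0,\ \operatorname{dist}(\Delta,\mathcal L(\alpha))<\rho\}$$
is relatively open and contains every optimal allocation. By compactness, it contains every feasible allocation of cost at most $c(\theta)+\gamma$, for some $\gamma>0$.

By Lemma 2 and Markov's inequality, each subsequential limit law of $\hat\alpha$ gives $O_\rho$ mass at least $1-\varepsilon c(\theta)/\gamma$. The portmanteau theorem completes the proof, with $C=c(\theta)/\gamma$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Lemma 3

*Proof.* Write $m=k(k+1)/2+r$ with $0\le r\le k$. Choose $p\in\mathbb R^k$ with positive entries that sum to 3, none equal to 1. Consider three families of nonzero vectors in $\mathbb R^k$:
$$(p_ip_j)^{1/3}(e_i+e_j)\ \ (i<j),\qquad\big(4p_i(p_i-1)\big)^{1/3}e_i,\qquad p_i^{1/3}(e_i-p).$$
For $x\in\mathbb R^k$, put $S_a=\sum_ip_ix_i^a$. The sums of $\langle v,x\rangle^3$ over the three families are
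$$\sum_{i<j}p_ip_j(x_i+x_j)^3=3S_3+3S_1S_2-4\sum_ip_i^2x_i^3,$$
$$\sum_i4p_i(p_i-1)x_i^3=4\sum_ip_i^2x_i^3-4S_3,$$
$$\sum_ip_i(x_i-S_1)^3=S_3-3S_1S_2.$$
They add to zero. Taking the gradient gives $\sum_v\langle v,x\rangle^2v=0$. The matrices $xx^\top$ span the symmetric matrices, so
$$\sum_v(v^\top Mv)\,v=0\quad\text{for every symmetric }M.\tag{4}$$

Let $v_1,\dots,v_m$ consist of the first two families and $r$ members of the third. Let $X$ be the $m\times k$ matrix with these rows, and let $Y$ be its range. Then $\dim Y=k$, and no coordinate vanishes identically on $Y$.

The linear map $\psi(M)=(v_i^\top Mv_i)_{i\le m}$ on symmetric matrices has range $Y^2$. It is injective, because the first two families determine every entry of $M$. Let $\mathcal M$ be the space of symmetric $M$ with $v^\top Mv=0$ for the $k-r$ omitted vectors. Then
$$\dim\psi(\mathcal M)\ge k(k+1)/2-(k-r)=m-k.$$
By (4), $X^\top\psi(M)=0$ for $M\in\mathcal M$, so $\psi(\mathcal M)\subseteq Y^\perp$. Comparing dimensions gives $Y^\perp=\psi(\mathcal M)\subseteq Y^2$. ∎

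### E.2 Proof of Theorem 3

*Proof. Part (a).* Take $Y$ from Lemma 3 and set $N=Y^\perp$. Choose unit vectors $y_1,\dots,y_n\in Y$ whose squares form a basis of $Y^2$. Then $n\le m$, and $\sum_jy_j^2$ has positive entries. Each $u\in N$ has a unique expansion $u=\sum_j\nu_j(u)y_j^2$.

Choose $L$ so large that $|\nu_j(u)|\le L/2$ whenever $u\in N$ and $\|u\|\le R$, and that every entry of $g=L\sum_jy_j^2$ exceeds 2. Choose $0<\tau<1/(2Ln)$. The arms in $\mathbb R\times\mathbb R^m$ are
$$A^*=(1,0),\qquad P_i=(1-g_i,\ e_i)\quad(i\le m),\qquad B_j=(1-\tau,\ \tau y_j)\quad(j\le n).$$
For $\theta=(1,u)\in\mathcal B$, the arm $A^*$ is uniquely optimal with $\mu^*=1$, and
$$\Delta_{B_j}=\tau,\qquad\Delta_{P_i}=g_i-u_i=\sum_j(L-\nu_j)y_{ji}^2>1.$$

Let $\alpha$ put weight 2 on each probe $P_i$ and weight 0 on each rival $B_j$. Then $H=2I$, $W_{P_i}=1$ and $W_{B_j}=\tau$. So $\alpha$ is feasible, and every rival constraint is tight. Moreover,
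$$\Gamma_{P_iB_j}=\tfrac14\tau^2y_{ji}^2,\qquad\Gamma_{B_lB_j}=\tfrac14\tau^4\langle y_l,y_j\rangle^2.$$
Set $\lambda_{B_j}=4(L-\nu_j)/\tau^2>0$ and $\lambda_{P_i}=0$. Then (D) holds with equality for the probes. For each rival, its right side is at most $2Ln\tau^2<\tau$. By Lemma 1, $\alpha$ is optimal throughout $\mathcal B$. By Theorem 1(a), an optimal demonstrator hides $\mathcal B$.

Next, suppose an estimator returns at most $M$ flats of dimension less than $m-k$. Their $\rho$-neighborhood covers at most a fraction $CM\rho$ of $\mathcal B$, where $C$ does not depend on the flats. Draw $\theta$ uniformly from $\mathcal B$. By Definition 3 and dominated convergence, replacing the demonstration by an independent one generated at the center of $\mathcal B$ changes probabilities by $o(1)$. So the list comes within $\rho$ of $\theta$ with probability at most $CM\rho+o(1)$. Consistency throughout $\mathcal B$ would make this probability tend to one, a contradiction for small $\rho$.

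Finally, take $\theta^\pm=(1,\pm u)\in\mathcal B$ with $\|u\|=R$. If $\mathrm{TV}$ is the distance between the two laws of the demonstration, the triangle inequality gives
$$\mathbb E_{\theta^+}\|\hat\theta-\theta^+\|+\mathbb E_{\theta^-}\|\hat\theta-\theta^-\|\ge2R(1-\mathrm{TV}).$$
Since $\mathrm{TV}\to0$ and $\|\theta^\pm\|=\sqrt{1+R^2}$, the error bound follows.

*Part (b).* The allocation $(1+\varepsilon/2)\alpha$ satisfies every width constraint strictly on the compact set $\mathcal B$. So it stays feasible under small perturbations. The value $c$ is jointly lower semicontinuous in the suboptimal arms and in $\theta$, because allocations of bounded cost are bounded and (1) passes to limits.

Suppose its cost exceeded $1+\varepsilon$ times the optimum along a sequence of vanishing perturbations and parameters in $\mathcal B$. A limit point $\theta$ would satisfy $(1+\varepsilon/2)c(\theta)\ge(1+\varepsilon)c(\theta)$, which is false. Theorem 1(a) now applies.

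*Part (c).* Let $k'$ be the least integer with $k'(k'+1)/2\ge m$. Take as rows of $X$ any $m$ of the vectors $e_i$ and $e_i+e_j$, $i<j$, in $\mathbb R^{k'}$. Their outer products are linearly independent. Hence the range $Y$ of $X$ satisfies $Y^2=\mathbb R^m$ and $\dim Y\le k'$. Build the arms from this $Y$ as in (a), now with $n=m$.

For $\theta=(\mu,u)$ near $(1,0)$, define an allocation on the probes by making each rival constraint tight:
$$2\sum_iy_{ji}^2/\alpha_{P_i}=(\mu-\langle y_j,u\rangle)^2,\qquad j\le m.\tag{5}$$
This is a nonsingular linear system in the numbers $1/\alpha_{P_i}$. The equalities in (D) for the probes are a nonsingular linear system in the rival multipliers. At $(1,0)$, the solutions are positive and all the remaining width and (D) inequalities are strict. They stay so on a neighborhood $O$, so this allocation is optimal there.

By (2), any optimal allocation puts no weight on rivals and makes their constraints tight. It therefore solves (5), so the optimal allocation is unique. It depends only on $\mu=\mu^*$ and the projection of $u$ onto $Y$. Apply Theorem 1(b). ∎

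### E.3 Proof of Theorem 4

*Proof.* Put $n=k+1$, $h=m-k-3$ and $\kappa=h+2$. Since $m\le k(k+1)/2+k$, we have $h\le\binom n2$. Fix a collection $\mathcal P$ of $h$ pairs from $[n]$.

*The MDP.* A *cell* is a set $\{(i,s),(j,t)\}$ with $i\neq j$ in $[n]$ and $s,t\in\{\pm1\}$. There are $N=2n(n-1)$ cells. Each begins its own corridor of $100\kappa^2$ single-action states, after which the episode ends. There are also states $z_1,\dots,z_n$. At $z_i$, the action $s\in\{\pm1\}$ leads to a uniformly random cell containing $(i,s)$. The start state has the following actions.

* *Stop* ends the episode.
* *Go* leads to a uniformly random $z_i$.
* For each $p\in\mathcal P$, *probe $p$* leads to the cell $\{(i,s),(j,t)\}$ with probability $(1+\frac12st\,\mathbf 1[\{i,j\}=p])/N$.
* *Probe 0* leads to that cell with probability $(1-\frac12st\,\mathbf 1[\{i,j\}\in\mathcal P])/N$.

The number of state-action pairs minus the number of states is $(h+2)+n=m$.

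The optimal policy will be *Stop*. The other policies are the $h+1$ probes and the rivals $B_\sigma$, $\sigma\in\{\pm1\}^n$, which play *Go* and then $\sigma_i$ at $z_i$. The rival $B_\sigma$ reaches a cell with probability $\chi/N$, where
$$\chi=1+\tfrac12(s\sigma_i+t\sigma_j),\qquad\chi^2=\tfrac32+s\sigma_i+t\sigma_j+\tfrac12st\,\sigma_i\sigma_j.$$

*The allocation.* Put weight $2^{-n}$ on each rival and weight 1 on each probe. The resulting vector $w$ equals 1 on *Go* and on each probe action, $1/(2n)$ on each action at $z_i$, and $\kappa/N$ along each corridor. Summing squared occupancies divided by $w$ gives
$$W_{B_\sigma}^2/2=3+150\kappa,\qquad W_{\mathrm{probe}}^2/2\le1+125\kappa.$$

*The rewards.* Define $\beta$ by $153\beta=\sqrt{2(3+150\kappa)}$. For small $C\in\mathbb R^{\mathcal P}$, extended by zero to other pairs, set
$$\lambda_\sigma=\beta2^{-n}\Big(1+\sum_{\{i,j\}\in\mathcal P}C_{ij}\sigma_i\sigma_j\Big)>0,\qquad g=\sum_\sigma\lambda_\sigma\bar B_\sigma^2/w^2.$$
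Give *Stop* reward zero and all other pairs reward $-g$. Then $g$ equals $\beta$ on *Go*, $2\beta$ on each action at $z_i$, and 0 on the probe actions. Its sum along the corridor of $\{(i,s),(j,t)\}$ is $50\beta(3+st\,C_{ij})$. Since $\sum_{s,t}st\,\chi=0$, the gaps are
$$\Delta_{B_\sigma}=153\beta,\qquad\Delta_{\text{probe }p}=150\beta+\frac{100\beta}NC_p,\qquad\Delta_{\text{probe }0}=150\beta-\frac{100\beta}N\sum_pC_p.$$

For small $C$, *Stop* is uniquely optimal and every rival constraint is tight. The probe constraints are strict because $(150/153)^2>5/6$. Condition (D) holds with equality for every policy, by the definition of $g$. So one allocation is optimal for all small $C$, and Theorem 1(a) shows that an optimal demonstrator hides these rewards. The gap vector is an injective affine function of $C\in\mathbb R^h$, which gives the required ball. ∎

## F Proof of Theorem 5

*Proof. Part (a).* Almost every action set has a unique optimal arm and $\mu^*\neq0$. Given such an $A^*$, the map $A\mapsto(\bar A,\Delta_A)$ is an affine bijection onto $U\times\mathbb R$. Put $n=K-1$. By Fubini's theorem, it suffices to treat almost every tuple of projections $x=(x_1,\dots,x_n)$ and then almost every positive $\Delta\in\mathbb R^n$. Define
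$$G_{ij}=x_i^\top H(\alpha)^{-1}x_j,\qquad Q_{lj}=\sum_i\alpha_iG_{li}G_{ij}^2,$$
so that $\Gamma_{ij}=G_{ij}^2$.

*The estimator.* Write $\theta=\mu^*A^*/\|A^*\|^2+u$ with $u\in U$. Then $\Delta_i=b_i-\langle x_i,u\rangle$ with known $b_i$. For an optimal $\alpha$, let $J$ be the support of the multipliers, which is nonempty by (D). Equation (3) reads
$$u=H^{-1}\sum_i\alpha_ix_i\Big(b_i-\sum_{j\in J}\lambda_jG_{ij}^2\Big).\tag{6}$$
Substituting this into (P) gives
$$\sum_{j\in J}Q_{lj}\lambda_j=W_l-b_l+\sum_i\alpha_iG_{li}b_i,\qquad l\in J.\tag{7}$$

The estimator sets $\alpha=\hat\alpha$. For each $J$ with $1\le|J|<m$, it solves (7) and then (6). For each $J$ with $|J|=m$, it solves (P) directly for $u$. It skips singular systems. By Lemma 2 and continuity, the conclusion follows from three properties:

1. every $m$ of the vectors $x_i$ are linearly independent;
2. the optimal allocation is unique;
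3. at that allocation, $\det Q_{JJ}\ne0$ whenever $1\le|J|<m$.

*Choice of $x$.* Fix a support $S$ for $\alpha$ with $|S|\ge m$, as feasibility requires, and a set $J$ with $1\le|J|<m$. Then $\det Q_{JJ}$ is a rational function of $(x,\alpha_S)$. To see that it is not identically zero, let each $x_i$ be a vector from an orthonormal basis of $U$. Choose them distinct on $J$ and covering the basis on $S$. Then $Q_{JJ}$ is diagonal and positive. So for almost every $x$, property 1 holds and none of these determinants vanishes identically in $\alpha_S$. Fix such an $x$.

*Choice of $\Delta$.* Suppose first that the matrices $x_ix_i^\top$, $i\in S$, are linearly dependent, and fix a nonzero relation with coefficients $\beta_i$. By (D), an optimal allocation with support $S$ forces $\sum_{i\in S}\beta_i\Delta_i=0$. We discard these finitely many hyperplanes.

For each other $S$, let $\mathcal R_S$ be the semialgebraic set of pairs $(\alpha,\Delta)$ in which $\alpha$ is optimal and has support $S$. We use the following facts about semialgebraic sets [van den Dries, 1998, Chapter 4]. Projections do not increase dimension. If a projection has image of dimension $a$ and all its nonempty fibers have dimension at most (at least) $b$, then the set has dimension at most (at least) $a+b$.

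Fix $\alpha$ and the support $J$ of the multipliers. The gaps in $J$ are fixed by (P), and the gaps in $S$ are linear in $\lambda\in\mathbb R^J$ by (D). For $i\in S\cap J$, both conditions apply and give $\sum_jG_{ij}^2\lambda_j=W_i$. These equations are independent, since $(G_{ij}^2)_{i,j\in S\cap J}$ is the Gram matrix of the independent matrices $H^{-1/2}x_ix_i^\top H^{-1/2}$. So the possible vectors $\Delta$ form a set of dimension at most
$$(n-|S\cup J|)+(|J|-|S\cap J|)=n-|S|.$$

It follows that $\dim\mathcal R_S\le n$, and that the part of $\mathcal R_S$ where property 3 fails has dimension at most $n-1$. Therefore almost every $\Delta$ has only finitely many optimal allocations, all satisfying property 3. The optimal allocations form a convex set, so there is exactly one.

*Part (b).* Let $\tau=1/6$ and take the arms
$$A^*=(1,0),\qquad P_i=(0,e_i),\qquad B_{i,\pm}=(1-\tau/2,\ \pm\tau e_i),\qquad i\le m.$$
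For $\sigma\in\{\pm1\}^m$, let $\theta_\sigma=(1,\sigma/4)$. Put weight 32 on each probe and none on the rivals. The rivals then have width $\tau/4$, and the probes have width $1/4$. Under $\theta_\sigma$, the constraints of the rivals $B_{i,\sigma_i}$ are tight and all others are strict.

Choose positive multipliers on these $m$ rivals so that (D) is an equality for each probe. For $B_{i,\pm}$, the right side of (D) is $\tau^2\Delta_{P_i}\le\frac54\tau^2<\tau/4$, so (D) is strict. Thus this allocation is optimal for all $2^m$ parameters.

Now perturb the arms and the parameter $\theta_{(1,\dots,1)}$ slightly. The $m$ equations (P) for the rivals $B_{i,+}$ have a nonsingular diagonal Jacobian in the probe weights at the unperturbed instance. The implicit function theorem gives a nearby solution $\alpha$.

Keep this $\alpha$ and the perturbed $\mu^*$ fixed. For each $\sigma$, the equations (P) for the rivals $B_{i,\sigma_i}$ form a nonsingular linear system for a parameter near $\theta_\sigma$. The equalities (D) for the probes form a nonsingular linear system for its multipliers. All strict inequalities persist. So $\alpha$ is optimal for $2^m$ distinct parameters with a common $\mu^*$, including the perturbed one. Theorem 1(a) completes the proof. ∎
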